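# The Error Floor of Source Hypothesis Transfer for Zero-Shot Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-shot domain adaptation (ZSDA) can be carried out without source data, by querying source hypotheses at the test input and fitting their answers to domain attributes. The known guarantee for this approach includes the error of the source hypotheses, which does not shrink as domains are added. We determine when such an error floor is unavoidable. For binary classes, a common input distribution and $n$ examples per domain, there are exactly three cases. If the Littlestone dimension is finite, the floor is zero once $n$ reaches the VC dimension $d$, and one bit per source suffices. This threshold is sharp: $d-1$ examples can fail. If only the VC dimension is finite, the floor is $\Theta(1/n^2)$, and the lower bound holds for all source learners, all aggregation rules and any bounded amount of communication. Otherwise the floor is $1/2$. With either source data or unlabeled target inputs, the floor disappears for every VC class.

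**Keywords:** Hypothesis transfer learning, Zero-shot domain adaptation, Littlestone dimension, Minimax lower bounds

## 1 Introduction

A retailer may have thousands of products and only a few records for each. To make predictions for a new product, *zero-shot domain adaptation* (ZSDA) treats each product as a domain and relates domains through their attributes [22]. If the owners of the records will not share them, one must work with their trained models, as in *hypothesis transfer learning* (HTL) [11].

Sakai [17] combined the two settings. His *model collaboration* (MC) method evaluates $T$ source hypotheses at the test input and fits their answers as a function of the attributes. He bounded its estimation error by $2\xi+O(1/\sqrt T)$, where $\xi$ is the mean error of the source hypotheses. With $n$ examples per domain and VC dimension $d$, an optimal PAC learner has worst-case error of order $d/n$. The bound therefore stops improving, however many domains take part.

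This leaves open whether hypotheses can really replace data. The floor could be an artifact of the analysis, of MC, or of the way the sources are trained. It could also be inherent.

In this paper, we settle the question for every binary class $\mathcal H$ when the domains share an input distribution. Let $\Phi_n(\mathcal H)$ be the best worst-case estimation error attainable with arbitrarily many domains. We prove

$$
\Phi_n(\mathcal H)=\begin{cases}0\ \text{ for all } n\ge d, & \text{if the Littlestone dimension is finite},\\ \Theta(1/n^2), & \text{if it is infinite and } d<\infty,\\ 1/2, & \text{if } d=\infty.\end{cases}
$$

Both upper bounds are attained by MC itself, with new source learners. The Littlestone dimension decides *whether* the floor vanishes, yet the number of examples needed is bounded by the VC dimension, which can be arbitrarily smaller. We show that this bound cannot be lowered by even one example. We also show that the obstruction comes from combining HTL with ZSDA, and arises in neither alone (Table 1).

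**Table 1.** When the worst-case estimation error can tend to zero as $T\to\infty$, for some fixed $n$.

| Setting | Source data | Unlabeled target inputs | Necessary and sufficient condition |
|---|---|---|---|
| ZSDA, as in [22] | ✓ | – | finite VC dimension |
| HTL, as in [11] | – | ✓ | finite VC dimension |
| Both, as in [17] | – | – | finite Littlestone dimension |

## 2 Related Work

Kearns and Seung [10] studied learning from many independently trained hypotheses. The closest model to ours is that of Predd et al. [16], in which each agent holds one example and sends one bit about the test input. They proved consistency for each fixed classification task, whereas our guarantees are uniform over distributions and concern many tasks. For one-shot convex optimization, Salehkaleybar et al. [18] proved an error floor with one example and a constant number of bits per machine. Our lower bounds allow the message length to grow arbitrarily with $T$. Boharon and Dar [4] studied the bias left by many pretrained linear models. Moment methods for populations of parameters [21] and metalearning from few examples per task [1] also keep $n$ small, but have access to the data. These works do not characterize the classes for which source hypotheses suffice.

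Our proofs use several earlier ideas. Sets on which every hypothesis is nearly constant, and their representation by votes, come from stability theory [13,14]. Feldman and Ghazi [7] separated $k$-wise from $(k+1)$-wise statistical queries using affine subspaces. Their rank hierarchy and their lower bound are precursors of Theorems 4 and 6. Applying Ramsey's theorem to thresholds follows Alon et al. [2], and we combine it with the familiar fact that comparing two integers needs unbounded communication. Theorem 10 is modeled on the quadratic speedup in quantum PAC learning [19], viewed through the polynomial method [3]. Its recursion is in the style of [8,20].

## 3 Problem Setting and Background

### 3.1 Problem Setting

The input space $\mathcal X$ and the attribute space $\mathcal A$ are countable, which avoids measurability issues, and $\mathcal A$ is infinite. The source class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has VC dimension $d\ge1$. The attribute class $\mathcal G\subseteq\{\pm1\}^{\mathcal A}$ contains both constant functions and has VC dimension $v<\infty$.

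An *instance* consists of unknown distributions $\mu$ on $\mathcal X$ and $\eta$ on $\mathcal A$, and an unknown labeling function $f_a\in\mathcal H$ for each $a\in\mathcal A$. Independently for $t=1,\dots,T$, source $t$ receives an attribute $a^{(t)}\sim\eta$ and a dataset $\mathcal D^{(t)}$ of $n$ i.i.d. inputs from $\mu$, labeled by $f_{a^{(t)}}$. The test pair $(x',a')\sim\mu\times\eta$ is independent of these. The *estimation error* of a prediction $\hat y$ is

$$
\mathcal E:=\Pr[\hat y\ne f_{a'}(x')]-\mathrm E_{x'}\Big[\inf_{g\in\mathcal G}\Pr_{a\sim\eta}[g(a)\ne f_a(x')]\Big].
$$

This is the quantity studied in [17], averaged over the test input, since every $\ell_p$ loss on binary values is a multiple of the zero-one loss. As in [17], $\mathcal G$ need not predict the labels perfectly.

A *protocol* has a finite alphabet $\Sigma$ and a shared random seed $\omega$. Source $t$ reports a symbol $\hat h^{(t)}(x')\in\Sigma$, computed from $\mathcal D^{(t)}$, $x'$, all attributes and $\omega$. The prediction is any function of the symbols, $x'$, the attributes and $\omega$. The protocol, including $\Sigma$, may depend on $\mathcal H,\mathcal G,n,T$, but not on the instance.

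This definition covers scores of any fixed precision. It also covers adaptive queries and multi-round training with a transcript of bounded length, because a source can report its reply to every possible partial transcript. The *error floor* is

$$
\Phi_n(\mathcal H):=\inf_{T}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\mathcal E .
$$

Our upper bounds on $\Phi_n$ use only binary hypotheses, trained independently before the test input is known, with no shared seed.

### 3.2 Model Collaboration

For binary hypotheses, MC [17] predicts $\hat y=\hat g(a')$, where

$$
\hat g\in\operatorname*{argmax}_{g\in\mathcal G}\sum_{t=1}^T g(a^{(t)})\,\hat h^{(t)}(x'). \tag{1}
$$

We use the same formula for answers in $[-1,1]$.

### 3.3 Littlestone Dimension

The Littlestone dimension $\mathrm{Ldim}$ of a class is the largest depth of a complete binary mistake tree that it shatters. It equals the optimal online mistake bound [12]. The empty class has dimension $-1$.

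A *chain* of length $N$ consists of inputs $x_1,\dots,x_N$ and hypotheses $h_0,\dots,h_N\in\mathcal H$ such that $h_j(x_i)=+1$ exactly when $i>j$. By a theorem of Shelah and Hodges, $\mathrm{Ldim}(\mathcal H)=\infty$ if and only if $\mathcal H$ has chains of every length (see [9] and [2, Theorem 3]). In particular, finiteness is preserved when inputs and hypotheses exchange roles.

## 4 Proposed Method

In this section, $\mathrm{Ldim}(\mathcal H)<\infty$. The maximizer in Eq. (1) is unchanged if all answers are multiplied by a positive number, even one depending on $x'$. We therefore seek a source hypothesis whose mean at $x$ is close to a positive multiple of $f_a(x)$, where the multiple is *the same in every domain*.

### 4.1 Virtual Points and Cells

For $C\subseteq\mathcal X$, let the rank $\mathrm{rk}(C)$ be the Littlestone dimension of $\{h\mapsto h(x):x\in C\}$. Put $L:=\mathrm{rk}(\mathcal X)<\infty$. When a nonempty $C$ is split according to the value of some $h\in\mathcal H$, at least one part has smaller rank than $C$.

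For $0\le k\le L+1$, a *$k$-cell* is a list of $k$ conditions $h_i(x)=b_i$, with $h_i\in\mathcal H$ and $b_i\in\{\pm1\}$, whose solution set has rank at most $L-k$. We use the same symbol for a cell and its solution set. Thus $\mathcal X$ is a $0$-cell, and every $(L+1)$-cell is empty.

A *virtual point* is a map $\tau:\mathcal H\to\{\pm1\}$. It *satisfies* a cell if $\tau(h_i)=b_i$ for all $i$. Its *depth* $k(\tau)$ is the largest $k$ for which it satisfies a $k$-cell. For each $\tau$, we fix one such cell $C(\tau)$.

For $I=(x_1,\dots,x_d)$ and $j\in\{0,\dots,d+1\}$, define the virtual point $\tau_{I,j}$ by

$$
\tau_{I,j}(h)=+1\iff \text{at least $j$ of } h(x_1),\dots,h(x_d)\text{ equal }+1 .
$$

### 4.2 Source Hypotheses

The learner has weights $1=w_0\le\dots\le w_L=w_{L+1}$, specified in the proof of Theorem 4. Each source proceeds as follows:

1. Let $I$ be its first $d$ inputs, draw $j$ uniformly, and set $\tau=\tau_{I,j}$.
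2. Compute $b=\tau(f_a)$ from the $d$ labels, and draw a fair sign $b'$.
3. With probability $w_{k(\tau)}/w_L$, release the function equal to $b$ on $C(\tau)$ and to $b'$ elsewhere. Otherwise release the constant $b'$.

The law of $\tau$ does not depend on the labels, so it is common to all domains. The released function is meant for aggregation. An owner who also wants an accurate local model can attach it to that model as a second output bit.

## 5 Theoretical Analysis

### 5.1 Notations and Tools

We write $[N]=\{1,\dots,N\}$, and $C_0,C_1,C_2$ denote absolute constants. Besides Ramsey's theorem, we use the following facts.

* **Uniform convergence** [5]. For a binary class $\mathcal F$ of VC dimension at most $v$, with $v\ge1$, and i.i.d. pairs $(z_i,V_i)$ with $|V_i|\le1$,
$$\mathrm E\sup_{\phi\in\mathcal F}\Big|\frac1m\sum_{i=1}^m V_i\phi(z_i)-\mathrm E[V_1\phi(z_1)]\Big|\le C_0\sqrt{v/m}.$$
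* **Markov's inequality for polynomials** [6]. If $q$ has degree at most $n$, then $\sup|q'|\le(2n^2/\ell)\sup|q|$ on any interval of length $\ell$.
* **Hilbert's inequality.** In a real Hilbert space,
$$\Big|\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{j-i}\Big|\le\pi\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

We begin by replacing the source error in the analysis of MC with a rescaled bias.

**Lemma 1.** *Suppose that for each $x$ the pairs $(a^{(t)},\hat h^{(t)}(x))$ are i.i.d., and let $m_a(x):=\mathrm E[\hat h^{(t)}(x)\mid a^{(t)}=a]$. For any $\mathcal X_0\subseteq\mathcal X$ and $s:\mathcal X_0\to(0,S]$, MC satisfies*

$$
\mathcal E\le\mu(\mathcal X\setminus\mathcal X_0)+\mathrm E_a\int_{\mathcal X_0}|s\,m_a-f_a|\,d\mu+C_0S\sqrt{v/T}.
$$

*Proof.* Fix $x\in\mathcal X_0$. The risk of $g$ is $(1-\mathrm E_a[g(a)f_a(x)])/2$. Hence the excess risk of $\hat g$ is at most

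$$
\sup_{g\in\mathcal G}\Big|\frac{s(x)}T\sum_t g(a^{(t)})\hat h^{(t)}(x)-\mathrm E_a[g(a)f_a(x)]\Big|.
$$

Its expectation is at most $C_0S\sqrt{v/T}+\mathrm E_a|s(x)m_a(x)-f_a(x)|$. Integrating over $x$ proves the lemma. □

### 5.2 No Floor under Finite Littlestone Dimension

The next lemma explains why $d$ examples are enough.

**Lemma 2.** *There are $\delta_d,c_d\in(0,1/2]$, depending only on $d$, with the following property. Suppose a distribution $\nu$ on $\mathcal X$ and a virtual point $\tau^*$ satisfy $\nu\{x:h(x)\ne\tau^*(h)\}\le\delta_d$ for all $h\in\mathcal H$. Then, with probability at least $c_d$ over $I\sim\nu^d$, we have $\tau^*=\tau_{I,j}$ for some $j$.*

*Proof.* By Ramsey's theorem, choose $M$ such that every four-coloring of the subsets of $[M]$ admits a $(d+1)$-set within which the color of a subset depends only on its size. Draw $x_1,\dots,x_M$ independently from $\nu$, and put $\mathrm{Ex}(h):=\{i:h(x_i)\ne\tau^*(h)\}$.

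Call $A\subseteq[M]$ *$b$-covered* if $A\subseteq\mathrm{Ex}(h)$ for some $h$ with $\tau^*(h)=b$. In that case, choose a witness $h$ as a function of $b$ and $(x_i)_{i\in A}$ alone. Each index outside $A$ then belongs to $\mathrm{Ex}(h)$ with probability at most $\delta_d$. Take $\delta_d=1/(M2^{M+2})$. With probability at least $1/2$, every chosen witness has $\mathrm{Ex}(h)=A$. We work on this event.

Color each set by the signs $b$ for which it is $b$-covered, and take a homogeneous $J$ of size $d+1$. Let $k_b$ be the largest size of a $b$-covered subset of $J$, or $-1$ if there is none. All subsets of $J$ of size at most $k_b$ are $b$-covered. So $\mathcal H$ realizes on $J$ every pattern with at most $k_-$ pluses and every pattern with at most $k_+$ minuses.

Some pattern is not realized, because $|J|>d$. Its number $j$ of pluses satisfies $j>k_-$ and $d+1-j>k_+$. Let $I$ be any $d$ of the inputs indexed by $J$. If $\tau^*(h)=-1$, then $h$ has at most $k_-<j$ pluses on $I$. If $\tau^*(h)=+1$, it has at least $d-k_+\ge j$. Thus $\tau^*=\tau_{I,j}$. A union bound over the $d$-subsets of $[M]$ gives the lemma with $c_d=1/\big(2\binom Md\big)$. □

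For the rest of this subsection, $\mathrm{Ldim}(\mathcal H)<\infty$ and $\tau$ is the random virtual point of Section 4.2. Define

$$
p_k(x):=\Pr[k(\tau)\ge k,\ x\in C(\tau)].
$$

**Lemma 3.**

*(a) If $C(\tau)$ is nonempty and $h\in\mathcal H$, adding the condition $h(x)=-\tau(h)$ to $C(\tau)$ gives a $(k(\tau)+1)$-cell.*

*(b) There is $c=c(d,L)\in(0,1]$ such that $\mu\{x\in C:p_k(x)\le ct^d\}\le t$ for every $k$-cell $C$ and every $t>0$.*

*Proof.* (a) Let $k=k(\tau)$, so that $k\le L$. By the maximality of $k$, the part of $C(\tau)$ on which $h(x)=\tau(h)$ has rank $L-k$. The other part must have smaller rank.

(b) Let $\delta=\min\{\delta_d,1/(L+2)\}$ and $c=\delta^{Ld}c_d/(d+2)$. Suppose the set $B$ in the statement has $\mu(B)>t$. Starting from $B$, as long as some hypothesis splits the current set into two parts of relative measure greater than $\delta$, pass to a part of smaller rank. This stops after at most $L$ steps, at a set $B'$ with $\mu(B')>\delta^Lt$.

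Each $h$ now equals some sign $\tau^*(h)$ on all but a $\delta$-fraction of $B'$. Since $B'\subseteq C$, the virtual point $\tau^*$ satisfies $C$, and so $k(\tau^*)\ge k$. The cell $C(\tau^*)$ has at most $L+1$ conditions, each failing on at most a $\delta$-fraction of $B'$. It therefore contains some $x\in B'$. Lemma 2 with $\nu=\mu(\cdot\mid B')$ gives

$$
p_k(x)\ge\Pr[\tau=\tau^*]\ge\mu(B')^d\,\frac{c_d}{d+2}>ct^d,
$$

which contradicts $x\in B$. □

Thus a vote errs only inside a deeper cell, and most inputs there also receive deeper votes. Rapidly increasing weights let those votes prevail.

**Theorem 4.** *Let $\mathrm{Ldim}(\mathcal H)<\infty$, $n\ge d$ and $A:=(d+2)^{L+1}$. With suitable weights, MC applied to the hypotheses of Section 4.2 satisfies*

$$
\mathcal E\le C_{d,L}\,(v/T)^{1/(2A)}
$$

*on every instance, where $C_{d,L}$ depends only on $d$ and $L$. In particular, $\Phi_n(\mathcal H)=0$.*

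*Proof.* Put $\varepsilon=c^{-1}(v/T)^{1/(2A)}$. We may assume $\varepsilon\le1$. Define

$$
\gamma_0=c\varepsilon^d,\qquad w_0=1,\qquad t_k=\frac{\varepsilon\gamma_0}{w_k}\ \ (k\le L),\qquad w_{k+1}=\frac{w_k}{\varepsilon c\,t_k^d}\ \ (k<L).
$$

Let $\gamma(x):=\mathrm E[w_{k(\tau)}\mathbf 1\{x\in C(\tau)\}]$. Then $\gamma\ge w_kp_k$ for each $k$. By Lemma 3(b), the set $\mathcal X_0:=\{\gamma\ge\gamma_0\}$ has measure at least $1-\varepsilon$.

Fix $a$, and let

$$
e_k(x):=\Pr[k(\tau)=k,\ x\in C(\tau),\ f_a(x)\ne\tau(f_a)].
$$

Lemma 3(a) shows that $e_L=0$. Consequently,

$$
|w_Lm_a(x)-\gamma(x)f_a(x)|=2\sum_{k<L}w_ke_k(x).
$$

Fix $k<L$. Where $p_{k+1}>ct_k^d$, we have $w_ke_k/\gamma\le w_k/(w_{k+1}ct_k^d)=\varepsilon$. The integral of $e_k$ over the remaining inputs is at most $t_k$, by conditioning on $\tau$ and applying both parts of Lemma 3. Therefore

$$
\int_{\mathcal X_0}\frac{w_ke_k}{\gamma}\,d\mu\le\varepsilon+\frac{w_kt_k}{\gamma_0}=2\varepsilon .
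$$

Lemma 1 with $s=w_L/\gamma$ and $S=w_L/\gamma_0=\varepsilon/t_L$ yields

$$
\mathcal E\le(4L+1)\varepsilon+C_0(\varepsilon/t_L)\sqrt{v/T}.
$$

Finally, $(c\varepsilon)^{d+2}\le t_0\le c\varepsilon$ and $t_{k+1}=c\varepsilon\,t_k^{d+1}\ge t_k^{d+2}$. Hence $t_L\ge(c\varepsilon)^A=\sqrt{v/T}$, and $\mathcal E\le(4L+1+C_0)\varepsilon$. □

### 5.3 Sharpness of the Sample Threshold

Our lower bounds use a *mixture problem* $(\mu,\Pi)$. It has no attributes, and each source independently draws its labeling function from a finitely supported distribution $\Pi$ on $\mathcal H$. With $\bar f:=\mathrm E_{f\sim\Pi}f$, the *regret* of a prediction is

$$
\mathrm E\big[\,|\bar f(x')|\,\mathbf 1\{\hat y\bar f(x')<0\}\big].
$$

**Lemma 5.** *If, for every $T$, every protocol for mixture problems has supremum regret at least $r$, then $\Phi_n(\mathcal H)\ge r$.*

*Proof.* Take a protocol for the original problem, and let $\eta$ be uniform on $J$ attributes. Drawing the attributes as part of the seed turns it into a protocol for mixture problems.

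Given $(\mu,\Pi)$, form a random instance by drawing each $f_a$ independently from $\Pi$. When the $T+1$ attributes are distinct, their labeling functions are independent, as in the mixture problem. The mean prediction error is therefore at least $\mathrm E[1-\hat y\bar f(x')]/2-(T+1)^2/J$, where the expectation refers to the mixture problem. Since $\mathcal G$ contains the constants, the mean benchmark is at most $\mathrm E[1-|\bar f(x')|]/2$. The difference is the regret minus $(T+1)^2/J$. Take the supremum over $(\mu,\Pi)$, and then let $J\to\infty$. □

**Theorem 6.** *For every $d\ge2$, there is a class of VC dimension $d$ and Littlestone dimension at most $2d+1$ with $\Phi_{d-1}(\mathcal H)>0$.*

*Proof.* Put $n=d-1$. A *block* $V$ is a $K$-tuple of elements of $[N]$. Let $U_V$ be its empirical distribution, and let $U$ be uniform on $[N]$. For each $K$, we construct $N\ge K^2$ and a nonempty family $\mathcal B_K$ of blocks such that:

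1. no set of $d+1$ points has all its $d$-subsets cut out by blocks;
2. any two blocks share fewer than $2d$ points;
3. for every $\phi:[N]^n\to[-1,1]$, the average over $V\in\mathcal B_K$ of $|\mathrm E_{U_V^n}\phi-\mathrm E_{U^n}\phi|$ is at most $\delta_K:=(6n+2)/\sqrt K$.

Draw $B=4KN^n$ independent uniform blocks. For fixed $\phi$, the deviation in property 3 has second moment at most $8n^2/K$, since $2n$ random positions in a block collide with probability at most $2n^2/K$. By Hoeffding's inequality, the average deviation exceeds $\delta_K/2$ with probability at most $e^{-2N^n}$. A union bound over the $2^{N^n}$ sign-valued functions, followed by convexity, gives the bound $\delta_K/2$ for all $\phi$, with probability tending to one as $N\to\infty$.

The expected numbers of violations of properties 1 and 2 are at most

$$
N^{d+1}B^{d+1}(K/N)^{d(d+1)}\quad\text{and}\quad N^{2d}B^2(K/N)^{4d}.
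$$

Both stay bounded as $N\to\infty$. For large $N$, some outcome therefore lets us remove all violations by deleting at most half the blocks. This at most doubles the average deviation.

Let $\mathcal X$ be the disjoint union of these ground sets over $K$. Let $\mathcal H$ consist of the constant $+1$ and the functions $h_V$ equal to $+1$ exactly on a block $V$. By property 1, its VC dimension is at most $d$. An online learner can predict $-1$ on new points until it has seen $2d$ distinct positive ones. By property 2, at most two hypotheses then remain. Hence $\mathrm{Ldim}(\mathcal H)\le2d+1$.

Fix distinct positive numbers $m_0,\dots,m_n$ with sum $1/2$. Lagrange interpolation gives $\lambda_i$ such that $q(1)=\sum_i\lambda_iq(m_i)$ for all polynomials $q$ of degree at most $n$. Choose $\kappa>0$ with $\kappa|\lambda_i|\le1/(2n+2)$ for all $i$. Since $\sum_i\lambda_i=1$, we have $\kappa\le1/2$. Independently draw $V_0,\dots,V_n$ uniformly from $\mathcal B_K$ and a fair sign $b$. Set

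$$
\mu=\tfrac12U+\sum_im_iU_{V_i},\qquad \Pi=\big(\tfrac12+b\kappa\big)\delta_{+1}+\sum_i\big(\tfrac1{2n+2}-b\kappa\lambda_i\big)\delta_{h_{V_i}},
$$

where $\delta_h$ is the point mass at $h$.

Fix a protocol and let $K\to\infty$. Condition on $x'$ being drawn from the component $U$, so that it is independent of the blocks. With probability $1-o(1)$ it lies in none of them, and then $\bar f(x')=2b\kappa$. By property 3 and $K/N\to0$, with probability $1-o(1)$ no training input lies in a selected block from which it was not drawn. Up to this error, $h_{V_i}$ labels an input $+1$ exactly when it came from component $i$. We use these labels from now on.

Given the blocks, $b$, $x'$ and the seed, the reports are independent. For one source, condition also on which labeling component and input components it drew. Replace $U_{V_i}$ by $U$, one $i$ at a time. At each step, the probability of a given report is the integral of a function that does not depend on $V_i$, so property 3 applies. In total, the law of all reports changes by at most $T(n+1)|\Sigma|\delta_K=o(1)$ in expected total variation.

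After the replacement, the inputs are uniform and independent of the labels. Given the labeling component, the labels are i.i.d., with success probability $1$ or $m_i$. The probability of each label vector is a polynomial of degree at most $n$ in that parameter. By the choice of $\lambda_i$, the law of the reports does not depend on $b$.

The mean regret is thus at least $\frac12\cdot2\kappa\cdot\frac12-o(1)$, and Lemma 5 gives $\Phi_{d-1}(\mathcal H)\ge\kappa/2$. By Theorem 4, the VC dimension must be exactly $d$. □

### 5.4 A Floor under Infinite Littlestone Dimension

We first show that, on a suitable chain, a protocol cannot compare inputs held by different sources.

**Lemma 7.** *Suppose $\mathrm{Ldim}(\mathcal H)=\infty$. Fix a protocol for mixture problems, an integer $M$ and $\zeta>0$. There is a chain of length $M$ on which the following holds. Whenever all $nT+1$ inputs are distinct, $\Pr_\omega[\hat y=+1]$ is within $\zeta$ of a function of only the labels and, for each source separately, the relative order of its inputs and $x'$.*

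*Proof.* Let $K=nT+1$ be the number of input slots, and put $\delta=\zeta/(3K^2+1)$. Color each $K$-subset of a long chain by the probabilities of $\hat y=+1$, rounded to precision $\delta$, for all assignments to slots and all labelings. Ramsey's theorem gives an arbitrarily long subchain on which these probabilities are within $\delta$ of numbers $P(o,y)\in[0,1]$. These depend only on the ordering $o$ of the slots and the labels $y$.

Suppose $o'$ is obtained from $o$ by exchanging two adjacent slots that belong to different sources $s$ and $t$. Fix all other inputs, leaving $R$ consecutive chain points available for these two slots. When source $s$ holds the $i$-th point and source $t$ the $j$-th, the probability of $\hat y=+1$ is an inner product $\langle u_i,v_j\rangle$ in $L^2(\omega;\mathbb R^\Sigma)$. Here $u_i(\omega,\sigma)$ indicates that source $s$ reports $\sigma$, and $v_j(\omega,\sigma)$ indicates that the prediction would be $+1$ after that report.

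We have $\|u_i\|=1$ and $\|v_j\|\le\sqrt{|\Sigma|}$. Hilbert's inequality gives

$$
\big(|P(o,y)-P(o',y)|-2\delta\big)\sum_{1\le i<j\le R}\frac1{j-i}\le\pi R\sqrt{|\Sigma|}.
$$

The sum grows like $R\ln R$. For large $R$, it follows that $|P(o,y)-P(o',y)|\le3\delta$.

Two orderings with the same relative orders as in the statement are connected by at most $K^2$ such exchanges. Restricting to a subchain of length $M$ completes the proof. □

**Theorem 8.** *If $\mathrm{Ldim}(\mathcal H)=\infty$, then $\Phi_n(\mathcal H)\ge1/(320n^2)$ for every $n\ge1$.*

*Proof.* Fix a protocol, and let $\mu$ be uniform on the chain from Lemma 7.

*Reduction to patterns.* Generate each input as $x_{\lceil Mu\rceil}$ from a uniform position $u\in[0,1]$, and let a threshold $\theta\in[0,1]$ stand for $h_{\lfloor M\theta\rfloor}$. Except with probability $O((nT+1)^2/M)$, the inputs are distinct and each label is the sign of its position minus its threshold.

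From now on, $u$ denotes the position of $x'$. The *pattern* of a source records the label of each example and its side of $u$. This sorts the examples into four types, which occupy consecutive intervals in a fixed order. Within each type, their order is uniformly random. By Lemma 7, we may therefore replace the protocol with a randomized rule that sees only $u$ and the patterns. The change in regret vanishes as $M\to\infty$ and $\zeta\to0$.

The types (left, $-$), (left, $+$), (right, $-$), (right, $+$) have probabilities

$$
(\theta,\ u-\theta,\ 0,\ 1-u)\ \text{ if }\theta\le u,\qquad (u,\ 0,\ \theta-u,\ 1-\theta)\ \text{ if }\theta\ge u .
$$

The probability of any fixed pattern is thus a polynomial $Q^-(\theta)$ for $\theta\le u$ and a polynomial $Q^+(\theta)$ for $\theta\ge u$. Both have degree at most $n$, and $Q^-(u)=Q^+(u)$.

*A family of mixtures.* Put $\rho=1/(40n^2)$, $I_-=[0,\frac12-\rho]$ and $I_+=[\frac12+\rho,1]$. Suppose $q$ has degree at most $n$ and $|q|\le1$ on one of these intervals. Markov's inequality gives $|q^{(k)}|\le(8n^2)^k$ there. Expanding around the endpoint nearest to $\frac12$, we obtain

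$$
|q^{(k)}(\tfrac12)|\le(8n^2)^ke^{8n^2\rho}\le2(8n^2)^k .
$$

By the Hahn–Banach and Carathéodory theorems, for $0\le k\le n$ there are finitely supported signed measures $\sigma_k^\pm$ on $I_\pm$, each of total variation norm at most $2$, such that

$$
\int q\,d\sigma_k^\pm=q^{(k)}(\tfrac12)/(8n^2)^k\qquad(\deg q\le n).
$$

Their total mass is $1$ for $k=0$ and $0$ otherwise. Let $\Delta_k=\sigma_k^--\sigma_k^+$. The measure $\sum_k2^{-k}|\Delta_k|/8$ has mass at most $1/2$ on each interval. Add atoms to obtain a probability measure $\nu$ with mass exactly $1/2$ on each. Then

$$
\Pi_\alpha:=\nu+\sum_{k=0}^n\alpha_k\Delta_k
$$

is a probability measure whenever $|\alpha_k|\le2^{-k}/8$ for all $k$.

Independently, draw $\alpha_0$ uniformly from $\{\pm1/8\}$ and $\alpha_k$ uniformly from $[-2^{-k}/8,2^{-k}/8]$ for $k\ge1$. If $|u-\frac12|<\rho-1/M$, then

$$
\bar f(x')=\Pi_\alpha(I_-)-\Pi_\alpha(I_+)=2\alpha_0=\pm\tfrac14 .
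$$

*The sign is hidden.* Fix such a $u$, and put $z=8n^2(u-\frac12)$, so that $|z|\le1/5$. For the probability $Q(\theta)$ of any pattern, Taylor's formula gives

$$
\sum_{k=0}^n\frac{z^k}{k!}\int Q\,d\Delta_k=Q^-(u)-Q^+(u)=0 .
$$

Adding $z^k/(4\,k!)$ to each $\alpha_k$ therefore leaves the pattern distribution exactly unchanged. This translation takes $\alpha_0=-1/8$ to $\alpha_0=+1/8$. It changes the law of the remaining coordinates by total variation distance at most

$$
\sum_{k\ge1}\frac{(2|z|)^k}{k!}\le e^{2/5}-1<\frac12 .
$$

Hence, for every $T$, any rule misidentifies the sign of $\alpha_0$ with probability at least $1/4$. The mean regret is at least $2\rho\cdot\frac14\cdot\frac14-o(1)=1/(320n^2)-o(1)$. Lemma 5 concludes the proof. □

### 5.5 A Matching Upper Bound

Let $P$ be the distribution of labeled examples in one domain. For $\beta\in(0,1]$, put $r=\lceil\sqrt{2/\beta}\,\rceil$ and define

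$$
q_\beta(\sin^2\varphi):=1-\Big(\frac{\sin r\varphi}{r\sin\varphi}\Big)^2 .
$$

Then $q_\beta$ is a polynomial of degree $r-1\le\sqrt{2/\beta}$ that maps $[0,1]$ into itself. It satisfies $q_\beta(0)=0$, and $q_\beta(p)\ge1-1/(r^2p)\ge1/2$ for $p\ge\beta$.

Consider an idealized *query* $(E,\beta)$, where $E$ is a set of labeled examples. With probability $q_\beta(P(E))$ it returns a draw from $P(\cdot\mid E)$, and otherwise it returns nothing. Its *cost* is $\sqrt{2/\beta}$.

**Lemma 9.** *For $d<\infty$ and $\varepsilon\in(0,1)$, some algorithm using such queries outputs a binary hypothesis of expected error at most $\varepsilon$. Its sequence of parameters $\beta$ is fixed in advance, and its total cost is at most $C_2d/\sqrt\varepsilon$.*

*Proof.* Set $k_j=8(j+1)^2$, $\varepsilon_0=\varepsilon$ and $\varepsilon_{j+1}=4k_j^2\varepsilon_j$. Let $J$ be the first index with $\varepsilon_J\ge1$. Define

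$$
\theta_j=\sum_{i=j}^{J-1}\frac2{k_i}<\frac12,\qquad\beta_j=\frac{\varepsilon_j}{k_j^2},\qquad m_j=\lceil C_1dk_j^8\rceil .
$$

The procedure $\mathrm{Learn}(j,S)$ returns a finite mixture of members of $\mathcal H$, all consistent with the labeled set $S$. For $j=J$, it returns any one such member. For $j<J$, it does the following for $i=1,\dots,k_j$:

1. Compute $F_i=\mathrm{Learn}(j+1,S)$. Let $e_i(z)$ be the fraction of $F_i$ that errs on the labeled example $z$, and let $E_i=\{e_i>\theta_{j+1}\}$.
2. Make $m_j$ queries $(E_i,\beta_j)$ and add the answers to $S$.

It then returns the uniform mixture of the $F_i$, with error fraction $e=\sum_ie_i/k_j$.

We claim that $\mathrm E\,P(e>\theta_j)\le\varepsilon_j$ for every correctly labeled $S$. This is trivial for $j=J$, and we proceed by downward induction. Suppose $e(z)>\theta_j$, and let $i$ be the first index with $z\in E_i$. Then

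$$
\sum_{i'>i}e_{i'}(z)>k_j\theta_{j+1}+2-(i-1)\theta_{j+1}-1\ge1 .
$$

It follows that

$$
P(e>\theta_j)\le\sum_{i<i'}\int_{E_i}e_{i'}\,dP. \tag{2}
$$

Condition on the history up to the computation of $F_i$. If $P(E_i)<\beta_j$, the integral in Eq. (2) is at most $\beta_j$. Otherwise, step 2 returns at least $m_j/4$ examples, except with probability $e^{-m_j/8}$. Every member of $F_{i'}$ is consistent with them. By uniform convergence, the conditional expectation of the integral is at most

$$
P(E_i)\big(2C_0\sqrt{d/m_j}+e^{-m_j/8}\big)\le P(E_i)/(4k_j^4)
$$

for a large enough $C_1$. By induction, $\mathrm E\,P(E_i)\le\varepsilon_{j+1}$. The right-hand side of Eq. (2) therefore has expectation at most

$$
\frac{k_j^2}{2}\Big(\beta_j+\frac{\varepsilon_{j+1}}{4k_j^4}\Big)=\varepsilon_j .
$$

This proves the claim. The majority vote of $\mathrm{Learn}(0,\emptyset)$ thus has expected error at most $\varepsilon$.

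Level $j$ makes $m_j\prod_{i\le j}k_i$ queries, and $\sqrt{\varepsilon_j}=2^j\sqrt\varepsilon\prod_{i<j}k_i$. The total cost is at most $\sqrt{2/\varepsilon}\,\sum_j2^{-j}k_j^2m_j\le C_2d/\sqrt\varepsilon$. □

A source cannot make these queries, but it can reproduce their expectations with signed weights.

**Theorem 10.** *If $d<\infty$, then $\Phi_n(\mathcal H)\le2C_2^2d^2/n^2$. The bound is attained by MC with independently trained binary hypotheses.*

*Proof.* Put $\varepsilon=(C_2d/n)^2$, which we may assume is less than $1$. The source simulates the algorithm of Lemma 9. For a query $(E,\beta)$, write $q_\beta(p)=\sum_{k=1}^{r-1}c_kp^k$, take fresh examples $z_1,\dots,z_{r-1}$, and compute

$$
B=\sum_{k=1}^{r-1}c_k\prod_{i\le k}\mathbf 1_E(z_i).
$$

Toss a fair coin. On heads, answer $z_1$ with weight $2B$. On tails, answer nothing, written $\perp$, with weight $2(1-B)$. For every bounded $\phi$,

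$$
\mathrm E[\text{weight}\cdot\phi(\text{answer})]=q_\beta(P(E))\,\mathrm E_P[\phi\mid E]+\big(1-q_\beta(P(E))\big)\phi(\perp),
$$

where the first term is zero if $P(E)=0$. This is the expectation under the idealized query.

The simulation uses at most $n$ examples. Let $h$ be its output and $\Lambda$ the product of its weights. Then $|\Lambda|\le W$ for a constant $W=W(d,n)$. By backward induction over the queries, $\mathrm E[\Lambda h(x)]$ equals the mean output of the idealized algorithm at $x$.

The source releases $h$ with probability $(1+\Lambda/W)/2$, and $-h$ otherwise. Then $\int|Wm_a-f_a|\,d\mu\le2\varepsilon$, and Lemma 1 gives $\mathcal E\le2\varepsilon+C_0W\sqrt{v/T}$. Let $T\to\infty$. □

We can now state the complete classification.

**Corollary 11.** *Every class $\mathcal H$ falls under exactly one of the following cases.*

1. *If $\mathrm{Ldim}(\mathcal H)<\infty$, then $\Phi_n(\mathcal H)=0$ for all $n\ge d$. For each $d\ge2$, the threshold $d$ cannot be replaced by $d-1$.*
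2. *If $\mathrm{Ldim}(\mathcal H)=\infty$ and $d<\infty$, then for all $n\ge1$,*
$$\frac1{320n^2}\le\Phi_n(\mathcal H)\le\frac{2C_2^2d^2}{n^2}.$$
3. *If $d=\infty$, then $\Phi_n(\mathcal H)=1/2$ for all $n$.*

*Proof.* The first two cases are Theorems 4, 6, 8 and 10. For the third, let $\mu$ be uniform on $N$ shattered inputs, and give all domains the same uniformly random labeling. The benchmark is zero, and every predictor errs with probability at least $(1-nT/N)/2$. Let $N\to\infty$. Random guessing gives the upper bound. □

Decision stumps and halfspaces over rational features fall under case 2. Bounded-depth trees that only test equality, on finitely many categorical features, fall under case 1 even with infinitely many categories.

### 5.6 With Source Data or Unlabeled Target Inputs

It remains to establish the first two rows of Table 1. We use the compression theorem of Moran and Yehudayoff [15] in the following form. If $d<\infty$, there are an integer $k$ and maps $\rho_1,\dots,\rho_R:\mathcal X^k\to\{\pm1\}^{\mathcal X}$ with this property: for every $f\in\mathcal H$ and every sequence of $m\ge k$ inputs, some $\rho_i$, applied to the inputs in some $k$ distinct positions, agrees with $f$ on the whole sequence. The index $i$ absorbs the stored labels and side information.

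**Theorem 12.** *Let $d<\infty$. The estimation error can be made to tend to zero as $T\to\infty$, uniformly over instances, in each of these settings:*

*(a) $n=k+1$, and the predictor may also evaluate binary source hypotheses at $T$ unlabeled inputs drawn from $\mu$;*

*(b) $n=1$, and the predictor sees the source data.*

*If $d=\infty$, this is impossible in both settings for every $n$.*

*Proof.* (a) Each source draws $i$ uniformly from $[R]$, forms $h=\rho_i(x_1,\dots,x_k)$, and releases $\hat h=y_{k+1}h(x_{k+1})\,h$. On $L^2(\mu)$, define $\Gamma\phi=\mathrm E[\langle h,\phi\rangle h]$. This operator is positive semidefinite and has norm at most $1$. Its kernel is $\mathrm E[\hat h(u)\hat h(u')]$, and $\mathrm E[\hat h\mid a]=\Gamma f_a$.

Split the sources into groups of size $r$. For one group, let $a$ be the attribute of its first source, put $u_0=x'$, and take fresh unlabeled inputs $u_1,\dots,u_{r-1}$. For $0\le j<r$, the sign

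$$
Z_j=\hat h^{(1)}(u_j)\prod_{i=1}^j\hat h^{(i+1)}(u_{i-1})\,\hat h^{(i+1)}(u_i)
$$

has conditional mean $(\Gamma^{j+1}f_a)(x')$ given $a$. Let $D=(\mathrm{Id}-\Gamma)^r$. The statistic $2^{-r}\sum_j(-1)^j\binom r{j+1}Z_j$ lies in $[-1,1]$ and has conditional mean $2^{-r}(f_a-Df_a)(x')$. Applying Lemma 1 to these statistics gives

$$
\mathcal E\le\sup_{f\in\mathcal H}\|Df\|+C_02^r\sqrt{v/\lfloor T/r\rfloor}.
$$

Fix $\varepsilon\in(0,1)$, and choose $m$ with $Rm^k(1-\varepsilon)^{m-k}\le1/2$. On $m$ random inputs, with probability at least $1/2$ every consistent reconstruction has error at most $\varepsilon$, and at least one exists. Hence the random function $h$ has error at most $\varepsilon$ against $f$ with probability at least $\kappa:=1/(2Rm^k)$.

Let $\bar h$ be the mean of $h$ conditional on this event. Then $\|\bar h-f\|\le2\sqrt\varepsilon$, and Jensen's inequality gives $\langle\phi,\Gamma\phi\rangle\ge\kappa\langle\phi,\bar h\rangle^2$ for all $\phi$. Taking $\phi=D\psi$ over unit vectors $\psi$, we get

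$$
\|D\bar h\|^2\le\frac{\|D\Gamma D\|}{\kappa}\le\frac1{2r\kappa},
$$

since $\lambda(1-\lambda)^{2r}\le1/(2r)$ on $[0,1]$. Thus $\|Df\|\le2\sqrt\varepsilon+(2r\kappa)^{-1/2}$, uniformly in $\mu$ and $f$. Choose $\varepsilon$ small, then $r$ large, and then $T$ large.

(b) The predictor can run the construction in (a) itself. Each $\hat h$ needs only one labeled example, and all other inputs can be taken from domains set aside for that purpose.

The last assertion follows as in case 3 of Corollary 11. □

## 6 Conclusions

We determined when source hypotheses can replace source data for uniformly consistent ZSDA with a fixed number of examples per domain. The error floor is zero, of order $1/n^2$, or $1/2$, according to the Littlestone and VC dimensions. In the first case, $d$ examples and one bit per source suffice, and $d$ is sharp. MC attains the optimal order of the floor in every case, provided that the sources are trained for aggregation.

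The results concern noiseless binary labels and a common input distribution. They are information-theoretic: the learners need not be efficient, and the required number of domains can be very large. The lower bounds use domains that $\mathcal G$ does not predict perfectly, and supports whose size depends on the protocol. We have not determined the optimal exponent in Theorem 4 or the dependence on $d$ in case 2 of Corollary 11.
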